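# On the Exact Benefit of Memory for Forecasting Time-Dependent PDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

When a PDE is recorded at low resolution, earlier frames can help to predict the next one. The main theorem of Buitrago Ruiz, Marwah, Gu and Risteski illustrates this for one linear equation: the Mori–Zwanzig memory term changes the Galerkin solution by a relative amount that grows at least linearly in time. In this work, we determine how much memory helps the *best possible* predictor. We consider $\partial_tu=\Delta u+Vu$ on the $d$-dimensional torus, observed at resolution $f$ and time step $h$. For almost every potential in a broad random model, the optimal error in predicting frame $n$ from the preceding $m$ frames is

$$\exp\Big(-(1+o(1))\,hf^2\,(m/\omega_d)^{2/d}\,\big(n-\tfrac{2m}{d+2}\big)\Big)$$

as $m\to\infty$, uniformly in $n$, where $\omega_d$ is the volume of the unit ball. The lower bound covers all nonlinear predictors, and a linear one attains it. For every nonconstant potential, memory beats all Markovian predictors by a super-exponential factor. We also find the sharp rates for the original cosine potential.

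## 1 Introduction

Forecasting the solution of a time-dependent partial differential equation (PDE) is a basic task in scientific computing, and it is increasingly handed to autoregressive models. These models usually see the solution at reduced resolution. One frame then fails to determine the next, and one must decide how many past frames the model should read.

Buitrago Ruiz et al. (2024) found experimentally that neural operators gain a great deal from memory in this regime. Their Theorem 1 treats a one-dimensional equation with potential $2B\cos x$, observed through the frequencies $0,\pm1$. It states that the Galerkin solution $u_1$ and the solution $u_2$ with the Mori–Zwanzig memory term satisfy $\|u_1-u_2\|\gtrsim Bt\|u_1\|$ for large $B$.

That theorem compares two particular models. It leaves open whether some other Markovian model could match memory, how accurate a model with memory can be, and how the answers depend on the equation and the resolution. We settle these questions asymptotically for heat equations with a potential:

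- We find the **optimal error, with the sharp constant in the exponent**, for almost every potential, in every dimension and at every resolution (Theorem 1). The law holds for Fourier truncation and for aliased grid values.
- We replace a linear gap from one Markovian model by a **super-exponential gap from all of them**, for every nonconstant bounded potential (Theorem 2).
- We **solve the cosine example** for every cutoff and every nonzero coupling. Each additional frame gives an exponential gain (Theorem 3), and the original factor $Bt$ becomes an exact exponential rate (Proposition 2).

## 2 Related Work

The memory term goes back to Zwanzig (1961) and Mori (1965). Zhu et al. (2017) bound the error of several approximations to it. Wang et al. (2024) prove approximation barriers for closure models, including models that use history. Armegioiu (2026) shows that memoryless models have an irreducible defect when the conditional law of the unresolved scales depends on the past. Hur et al. (2026) give conditions under which the additive gain from memory vanishes at high resolution. Polemitis et al. (2026) compute the exact memory of a finite-dimensional upwind scheme, and Ishizaka (2026) encloses the minimax error caused by missing initial data in coupled diffusions.

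Closest in subject are Han, Xiu and Zikatanov (2026), who study delay closures for observables of the heat equation and also refer to Weyl's law. We did not have their full text. We claim no novelty for super-exponential *upper* bounds obtained by annihilating the leading eigenvalues with a scalar recursion. That device is classical in Prony's method and in Krylov iteration (Nevanlinna, 1993). Our contribution is the lower bound against all predictors, together with a matching upper bound whose exponent is $f^2$ times the best scalar one.

Several tools are borrowed. The minimax formula comes from optimal recovery (Golomb and Weinberger, 1959), and volume contraction from the theory of attractors (Constantin et al., 1985). Splitting frequencies into cosets is the Floquet–Bloch decomposition, also used in dynamical sampling (Aldroubi et al., 2013). Passing from one complex parameter to typical real ones is in the spirit of Herman (1983) and Goldstein and Schlag (2008). Our reduction to rays follows Brudnyi and Ganzburg (1973).

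## 3 Preliminaries

### 3.1 The PDE and Its Measurements

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carry normalized Lebesgue measure, and write $e_\xi=e^{i\xi\cdot x}$. For a real $V\in L^\infty(\mathbb T^d)$, we consider

$$\partial_tu=\mathcal Lu,\qquad \mathcal L=\Delta+V,\qquad u(0)=u_0\in L^2 .$$

Buitrago Ruiz et al. write $-\Delta$ in place of $\Delta$. That sign gives a backward heat equation, which has no semigroup on $L^2$, so we use the well-posed sign throughout.

Let $\lambda_1\le\lambda_2\le\cdots$ and $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $-\mathcal L$ and $-\Delta$. The min-max principle and lattice point counting give Weyl's law:

$$|\lambda_j-\mu_j|\le\|V\|_\infty,\qquad \mu_j=(j/\omega_d)^{2/d}+O(j^{1/d}).\tag{1}$$

**Definition 1 (Frames).** Fix $h>0$ and an integer $k\ge0$. Let $A=\{-k,\dots,k\}^d$, and let $\mathcal P_k$ be the orthogonal projection onto $X=\operatorname{span}\{e_a:a\in A\}$. The resolution is $f=2k+1$, and $p=\dim X=f^d$. With $T=e^{h\mathcal L}$, frame $j$ is $y_j=\mathcal P_kT^ju_0$.

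### 3.2 Prediction with Memory

**Definition 2 (Optimal error).** For $1\le m\le n$, let

$$E_{m,n}=\inf_{\mathcal G}\ \sup_{\|u_0\|\le1}\ \|y_n-\mathcal G(y_{n-m},\dots,y_{n-1})\|,$$

where the infimum is over all maps $\mathcal G:X^m\to X$.

The map may be nonlinear and may depend on $V$ and $n$. Thus $E_{1,n}$ limits every Markovian architecture, and $E_{n,n}$ limits every architecture with memory, including recurrent ones.

**Proposition 1.** *Let $K=\sum_{j=n-m}^{n-1}T^jX$. Then*

$$E_{m,n}=\max_{\psi\in X,\ \|\psi\|=1}\operatorname{dist}(T^n\psi,K).$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $K$. Since $T$ is self-adjoint, the observed frames and $\Pi u_0$ determine each other linearly. The predictor $\mathcal P_kT^n\Pi u_0$ has error $\|\mathcal P_kT^n(I-\Pi)\|$. No predictor does better, because the data $\pm u_0\in K^\perp$ both give zero frames. Taking the adjoint gives the formula. ∎

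The formula has the same value for real and complex data, so we work over $\mathbb C$.

## 4 Theoretical Limits of Memory: a Weyl Law

In this section we state our main results. We first specify what "almost every potential" means.

**Definition 3 (Random perturbation).** Let $\varphi_\xi=\cos(\xi\cdot x)+\sin(\xi\cdot x)$ for $\xi\in\mathbb Z^d$. These functions form a real orthonormal basis. A random perturbation is a series $G=\sum_\xi\sigma_\xi g_\xi\varphi_\xi$, where the $g_\xi$ are i.i.d. standard Gaussian or i.i.d. uniform on $[-1,1]$, and

$$\sum_\xi\sigma_\xi<\infty,\qquad \sigma_\xi\ge e^{-C(1+|\xi|)}\ \text{ for some }C.$$

In particular, $G$ may be analytic and arbitrarily small.

**Theorem 1 (Exact benefit of memory).** *Fix $d$, $k$, $h$, a real $V_0\in L^\infty$ and a random perturbation $G$. Almost surely, for Lebesgue-almost every $B\in\mathbb R$, the potential $V=B(V_0+G)$ satisfies*

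$$E_{m,n}=e^{-(1+o(1))W_{m,n}},\qquad W_{m,n}=hf^2\Big(\frac m{\omega_d}\Big)^{2/d}\Big(n-\frac{2m}{d+2}\Big),\tag{2}$$

*as $m\to\infty$, uniformly in $n\ge m$. The rate is attained by linear predictors of operator norm $e^{o(W_{m,n})}$.*

*The same holds for $n>m$ if the frames are the values of $u$ on an equispaced grid of any resolution $f\ge1$.*

**Theorem 2 (Separation from all Markovian models).** *Use the frames of Definition 1. For every nonconstant real $V\in L^\infty$, there is a $C$ with $e^{-Cn}\le E_{1,n}\le e^{Cn}$ for all $n\ge1$, and*

$$\liminf_{n\to\infty}\ n^{-1-2/d}\log\frac{E_{1,n}}{E_{n,n}}\ \ge\ \frac{d}{d+2}\,h\,\omega_d^{-2/d}.$$

*For the potentials of Theorem 1, the limit exists and equals $f^2$ times the right-hand side.*

The proofs are in Appendices A and B. The idea is to study the volume spanned by the $mp$ measurement functionals. Diffusion bounds this volume from above, and (2) holds whenever that bound is nearly attained. We construct one complex potential that nearly attains it. Analyticity then forces almost every real potential to do the same.

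**Remark 1.** By (2), the smallest $m$ with $E_{m,m}\le\varepsilon$ is asymptotic, as $\varepsilon\to0$, to

$$\Big(\frac{(d+2)\,\omega_d^{2/d}\,\log(1/\varepsilon)}{d\,h\,f^2}\Big)^{d/(d+2)}.$$

This is the exchange rate between memory and resolution.

**Remark 2.** Consider a scalar recursion $\hat y_n=\sum_{l\le m}c_ly_{n-l}$. It predicts the mean of $u$ from past means alone. By Theorem 1 with $k=0$, its exponent is typically at most $(1+o(1))W_{m,n}/f^2$. Scalar recursions therefore cannot attain (2) when $k\ge1$.

**Remark 3.** The results also hold on average. If $u_0$ is Gaussian white noise, the predictor in Proposition 1 is the conditional mean. Its root mean squared error is the Hilbert–Schmidt norm of $\mathcal P_kT^n(I-\Pi)$, which lies between $E_{m,n}$ and $\sqrt p\,E_{m,n}$. Moreover, observation noise of norm $\eta$ adds at most $\eta e^{o(W_{m,n})}$ to the error of the predictors in Theorem 1.

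## 5 The Cosine Potential: a Case Study

We now take $d=1$, $V=2B\cos x$ and $k\ge1$. Even and odd functions evolve separately. The frames contain $q=k+1$ even modes and $q=k$ odd modes. The original example uses even data and $k=1$.

**Theorem 3 (Every frame helps).** *Let $B\ne0$. Restrict the data to one parity, and let $\lambda_1<\lambda_2<\cdots$ be the eigenvalues of $-\mathcal L$ on that subspace.*

1. *For each fixed $m\ge1$, we have $E_{m,n}\asymp e^{-nh\lambda_{mq+1}}$ as $n\to\infty$.*
2. *As $m\to\infty$, uniformly in $n\ge m$,*
$$-\log E_{m,n}=(1+o(1))\,hq^2m^2\,(n-2m/3).$$

For unrestricted data, the error is the larger of the two. Its constant is $k^2$, whereas (2) would give $(k+\frac12)^2$. So Theorem 1 cannot be extended to every nonconstant potential.

We also sharpen the original comparison. With $\mathcal Q=I-\mathcal P_k$, let $u_1(0)=u_2(0)=\mathcal P_ku_0$ and

$$\partial_tu_1=\mathcal P_k\mathcal Lu_1,\qquad \partial_tu_2=\mathcal P_k\mathcal Lu_2+\mathcal P_k\mathcal L\int_0^te^{(t-s)\mathcal Q\mathcal L}\mathcal Q\mathcal Lu_2(s)\,ds .$$

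**Proposition 2.** *Let $B>0$, and let $\mathcal P_ku_0\ne0$ have nonnegative Fourier coefficients. There are constants $c,c',\gamma>0$ and $\beta\in[2B-4\sqrt B,\,2B]$ such that, as $t\to\infty$,*

$$\|u_1-u_2\|\sim c\,e^{\gamma t}\|u_1\|,\qquad \|u_1-u_2\|\sim c'e^{\beta t}.$$

*Moreover, $\big|\gamma-2B\big(1-\cos\frac{\pi}{2k+2}\big)\big|\le4\sqrt B+k^2$.*

For $k=1$ this gives $\gamma=(2-\sqrt2)B+O(\sqrt B)$ as $B\to\infty$. Remark 3 of Buitrago Ruiz et al. anticipates this leading rate for the full solution. The proofs are in Appendix C.

## 6 Conclusion and Future Work

We determined the leading exponent of the best forecasting error for typical heat equations with a potential. It depends on the window, time step, resolution and dimension, but not on the potential.

Our results concern linear equations and predictors that know $V$. The $o(1)$ terms depend on $V$, $h$ and $f$. Bounds that are uniform at small viscosity, the cost of learning the predictor, and nonlinear equations remain open.

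## A Quantifying the Optimal Error

Write $\operatorname{Vol}(v_1,\dots,v_N)=\|v_1\wedge\dots\wedge v_N\|$. This is the square root of the Gram determinant. It is also the product of the distances from each vector to the span of its predecessors. For an orthonormal basis $(\psi_a)$ of $X$ and real $s\ge0$, put

$$D_m(s)=\operatorname{Vol}\big(T^{s+i}\psi_a:\ 0\le i<m,\ \text{all }a\big),$$

$$M_N(s)=h\sum_{j=1}^N\Big(s+\Big\lfloor\frac{N-j}p\Big\rfloor\Big)\lambda_j,\qquad \delta_m(s)=-\log D_m(s)-M_{mp}(s).$$

Lemma 2 below shows that $\delta_m(s)\ge0$. By (1),

$$M_{mp}(m)=c_*m^{2+2/d}+O(m^{2+1/d}),\qquad c_*=hp\Big(\frac p{\omega_d}\Big)^{2/d}\int_0^1(2-x)x^{2/d}\,dx.\tag{3}$$

For complex $V\in L^\infty$, define

$$\Phi_m(V)=\bigwedge_{a\in A}\ \bigwedge_{i=0}^{m-1}e^{(m+i)h(\Delta+V)}e_a .$$

The Dyson series shows that $\Phi_m$ is entire. For real $V$, its norm is $D_m(m)$. We prove Theorem 1 first, and then the lemmas it uses.

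### A.1 Proof of Theorem 1 for Fourier Truncation

We apply Lemma 1 with $\alpha=2/d$ and $\kappa=\omega_d^{-2/d}$, for which its rate is $W_{m,n}$. By (3), it suffices to show that for almost every $(B,G)$,

$$\log\|\Phi_m(V)\|\ge-c_*m^{2+2/d}-O(m^{2+1/d}\log^2m).\tag{4}$$

**Reductions.** A standard Gaussian has the law of $\ell g$, where $g$ is uniform on $[-1,1]$ and $\ell$ is an independent $\chi_3$ variable. For independent copies $\ell_\xi$, the weights $\sigma_\xi\ell_\xi$ almost surely satisfy Definition 3. Indeed, their sum has finite mean, and $\ell_\xi\ge e^{-|\xi|}$ for all but finitely many $\xi$ by Borel–Cantelli. Conditioning on the $\ell_\xi$ reduces us to the uniform case. By rescaling $V_0$ and $\sigma$, and by Fubini's theorem, we may take $B$ uniform on $[-1,1]$ and independent of $G$.

**An analytic function.** Let $V_m$ and $C_2$ be as in Lemma 3. Put $I=\{\xi:|\xi|\le C_2m^{1/d}\}$ and $N=|I|=O(m)$. Taking $C_1$ large in that lemma, and using the lower bound on $\sigma_\xi$, we can write

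$$V_m=\sum_{\xi\in I}\sigma_\xi x^0_\xi\varphi_\xi,\qquad \mathbf x^0\in\mathbb C^I,\qquad \|\mathbf x^0\|_\infty\le\tfrac12m^{-2}.$$

Condition on $(g_\xi)_{\xi\notin I}$, and let $V'=V_0+\sum_{\xi\notin I}\sigma_\xi g_\xi\varphi_\xi$. Define the entire function

$$F(b,\mathbf x)=\frac1{\Lambda_m}\Big\langle\Phi_m\Big(bV'+\sum_{\xi\in I}\sigma_\xi x_\xi\varphi_\xi\Big),\ \frac{\Phi_m(V_m)}{\|\Phi_m(V_m)\|}\Big\rangle,$$

where $\Lambda_m=\exp(-c_*m^{2+2/d}+Cm^{2+1/d})$. On the set $|b|,\|\mathbf x\|_\infty\le25$, the potentials here are bounded independently of $m$ and of the conditioning. For large $C$, Lemma 2 and the computation (3) give $|F|\le1$ on this set. Lemma 3 gives $|F(0,\mathbf x^0)|\ge e^{-\Theta}$, where $\Theta=C'm^{2+1/d}$.

**From one complex point to most real points.** We apply Lemma 5 three times.

1. Apply it to $z\mapsto F(0,\operatorname{Re}\mathbf x^0+z\operatorname{Im}\mathbf x^0)$, with $z_1=i$ and $\eta=1/2$. We obtain a real $\mathbf x^1$ with $\|\mathbf x^1\|_\infty\le m^{-2}$ and $|F(0,\mathbf x^1)|\ge e^{-O(\Theta)}$.

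2. Apply it to $z\mapsto F(z,\mathbf x^1)$, with $z_1=0$ and $\eta=m^{-2}$. With probability at least $1-2m^{-2}$, we have both $|B|>m^{-2}$ and $|F(B,\mathbf x^1)|\ge e^{-O(\Theta\log m)}$.

3. Fix such a $B$. The vector $\mathbf x=(Bg_\xi)_{\xi\in I}$ is uniform on a cube with $\mathbf x^1$ in its interior. Write $\mathbf x=\mathbf x^1+\rho(\mathbf x'-\mathbf x^1)$, with $\mathbf x'$ on the boundary. Given $\mathbf x'$, the variable $\rho\in[0,1]$ has density $N\rho^{N-1}\le N$. Apply the lemma to $z\mapsto F(B,\mathbf x^1+z(\mathbf x'-\mathbf x^1))$, with $z_1=0$ and $\eta=m^{-2}/N$. With probability at least $1-m^{-2}$, we get $|F(B,\mathbf x)|\ge e^{-O(\Theta\log^2m)}$.

The potential corresponding to $(B,\mathbf x)$ is $V=B(V_0+G)$, so $\|\Phi_m(V)\|\ge\Lambda_m|F(B,\mathbf x)|$. The failure probabilities are at most $3m^{-2}$. Borel–Cantelli now gives (4). ∎

### A.2 From Volumes to Prediction Errors

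**Lemma 1.** *Let $T=e^{-hH}$, where $H$ is self-adjoint with an orthonormal eigenbasis and nondecreasing eigenvalues $\lambda_j\sim\kappa j^\alpha$, with $\kappa,\alpha>0$. Let the frames be the orthogonal projections of $T^ju_0$ onto any $p$-dimensional space $X$. Put*

$$\Psi(m,s)=h\kappa(pm)^\alpha\Big(s+\frac m{1+\alpha}\Big).$$

*If $\delta_m(m)=o(m^{2+\alpha})$, then $E_{m,m+s}=e^{-(1+o(1))\Psi(m,s)}$ as $m\to\infty$, uniformly in integers $s\ge0$. Linear predictors of norm $e^{o(\Psi)}$ attain this rate.*

*Proof.* Proposition 1 holds in this setting with the same proof. Adding a constant to $H$ leaves $\delta_m$ unchanged. It changes errors and predictor norms by factors $e^{O(m+s)}=e^{o(\Psi)}$. So we assume $\lambda_1\ge0$, and hence $\|T\|\le1$. All asymptotics below are uniform in $s$.

Expanding in the eigenbasis gives

$$D_m(s)^2=\sum_{|J|=mp}|c_J|^2\exp\Big(-2hs\sum_{j\in J}\lambda_j\Big),$$

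with $c_J$ independent of $s$. Thus $\delta_m$ is concave, as well as nonnegative, on $[0,\infty)$. Such a function is nondecreasing, and $\delta_m(s)/s$ is nonincreasing. Therefore

$$\delta_m(s)\le(1+s/m)\,\delta_m(m)=o\big(m\Psi(m,s)\big).\tag{5}$$

We now suppress $s$. The increments

$$\theta_N=M_{N+1}-M_N=hs\lambda_{N+1}+h\sum_{1\le i\le N/p}\lambda_{N+1-ip}$$

are nondecreasing in $N$, and $\theta_{mp}=(1+o(1))\Psi(m,s)$. Fix $\epsilon\in(0,1)$ and let $r=\lceil\epsilon m\rceil$.

**Lower bound on the error.** Let $E=E_{m,m+s}$. By Proposition 1 and $\|T\|\le1$, each $T^{s+m+i}\psi_a$ with $i\ge0$ is within $E$ of $\sum_{0\le l<m+i}T^{s+l}X$. Hence $D_{m+r}\le D_mE^{pr}$. Using $\delta_m\ge0$ and (5), we get

$$-\log E\le\theta_{(m+r)p}+\frac{\delta_{m+r}}{pr}\le\big((1+\epsilon)^{1+\alpha}+o(1)\big)\Psi(m,s).$$

**Upper bound on the error.** Let $N=(m-r)p$ and $\eta=e^{-\theta_N}$. For a unit vector $\psi\in X$, define

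$$\rho_i^2=\min_{x_0,\dots,x_{i-1}\in X}\Big\{\Big\|T^{s+i}\psi-\sum_{l<i}T^{s+l}x_l\Big\|^2+\eta^2\sum_{l<i}\|x_l\|^2\Big\}.$$

Applying $T$ to a minimizing residual and shifting the index shows that $\rho_{i+1}\le\rho_i$.

Let $v_1,\dots,v_{N+r}$ list the vectors $T^{s+i}\psi_a$ with $0\le i<m-r$, followed by $T^{s+i}\psi$ for $m-r\le i<m$. Append to each $v_j$ its own new orthogonal coordinate, of size $\eta$. The first $N$ enlarged vectors have volume at least $D_{m-r}$. Each later one is at distance at least $\rho_m$ from the span of its predecessors. Expanding the enlarged Gram determinant in principal minors gives

$$D_{m-r}^2\,\rho_m^{2r}\le\sum_{S\subset\{1,\dots,N+r\}}\eta^{2(N+r-|S|)}\operatorname{Vol}(v_j:j\in S)^2.$$

Each power of $T$ occurs at most $p$ times in $S$. So the $j$-th largest power is at least $s+\lfloor(|S|-j)/p\rfloor$. Lemma 2 and the monotonicity of the increments give

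$$\operatorname{Vol}(v_j:j\in S)\le e^{-M_{|S|}}\le e^{-M_N}\eta^{|S|-N}.$$

Each of the $2^{N+r}$ terms is therefore at most $e^{-2M_N}\eta^{2r}$. By (5),

$$\rho_m\le\eta\exp\Big(\frac{\delta_{m-r}+mp}{r}\Big)=\eta\,e^{o(\Psi)}.$$

Take minimizers $x_{a,l}$ for $\psi=\psi_a$ and $i=m$, and predict $\sum_{a,l}\langle y_{s+l},x_{a,l}\rangle\psi_a$. This predictor has error at most $\eta e^{o(\Psi)}$ and norm at most $e^{o(\Psi)}$. Also,

$$-\log\eta\ge\big((1-\epsilon)^{1+\alpha}-o(1)\big)\Psi(m,s).$$

Letting $\epsilon$ tend to zero sufficiently slowly proves the lemma. ∎

**Lemma 2.** *In the self-adjoint setting of Lemma 1, real numbers $t_1\ge\dots\ge t_N\ge0$ and unit vectors $x_j$ satisfy*

$$\operatorname{Vol}(T^{t_1}x_1,\dots,T^{t_N}x_N)\le\exp\Big(-h\sum_jt_j\lambda_j\Big).$$

*For $T^t=e^{th(\Delta+V)}$ with complex $V$, the same holds with $\mu_j-\|V\|_\infty$ in place of $\lambda_j$.*

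*Proof.* The $j$-th exterior power of $T^t$ has norm $e^{-ht(\lambda_1+\dots+\lambda_j)}$. For complex $V$, it is generated by $h\sum_{i\le j}(\Delta_i+V(x_i))$ on antisymmetric functions of $j$ variables. There $\sum_i\Delta_i\le-(\mu_1+\dots+\mu_j)$, and the sum of potentials has norm at most $j\|V\|_\infty$. This gives the corresponding upper bound on the norm.

Now build the wedge product in stages. At stage $j$, wedge with $x_j$ and then apply the $j$-th exterior power of $T^{t_j-t_{j+1}}$, where $t_{N+1}=0$. Multiplying the bounds proves the claim. ∎

### A.3 A Potential with Nearly Maximal Volume

For an $r\times r$ matrix $Y$ and a vector $v$, write $\operatorname{Kr}(Y,v)=\det[v,Yv,\dots,Y^{r-1}v]$.

**Lemma 3.** *There is a constant $C_2=C_2(d,k)$ with the following property. For every $C_1>0$ and all large $m$, some complex trigonometric polynomial $V_m$ has frequencies of length at most $C_2m^{1/d}$, has Fourier coefficients of modulus at most $z_0=e^{-C_1m^{1/d}}$, and satisfies*

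$$\log\|\Phi_m(V_m)\|\ge-c_*m^{2+2/d}-O(m^{2+1/d}).$$

*Proof.* **Cosets and shells.** The cosets $\Gamma_a=a+f\mathbb Z^d$, for $a\in A$, partition $\mathbb Z^d$. The unique shortest vector of $\Gamma_a$ is $a$. Let $R$ be the least radius whose closed ball contains at least $m$ points of every coset, and let $m_a$ be the number of points of $\Gamma_a$ in that ball. List their squared lengths as $\nu_1\le\dots\le\nu_{m_a}$.

A ball of radius $R$ contains $\omega_dR^d/p+O(R^{d-1})$ points of each coset. Hence

$$R=O(m^{1/d}),\qquad m_a=m+O(m^{1-1/d}),\qquad \nu_j=(pj/\omega_d)^{2/d}+O(j^{1/d}).$$

It follows that

$$h\sum_{j\le m_a}(m+m_a-j)\,\nu_j=\frac{c_*}p\,m^{2+2/d}+O(m^{2+1/d}).\tag{6}$$

Let $Y=\sum_\zeta w_\zeta e_\zeta$, summed over $\zeta\in f\mathbb Z^d$ with $0<|\zeta|\le2R$, and put $w_0=0$. Consider the nonempty shells $\Sigma_\ell=\{\xi\in\Gamma_a:|\xi|^2=\ell\}$ with $\ell\le R^2$. Set

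$$r_\ell=|\Sigma_\ell|,\qquad Y_\ell=(w_{\xi-\xi'})_{\xi,\xi'\in\Sigma_\ell},\qquad v_\ell=(w_{\xi-a})_{\xi\in\Sigma_\ell},$$

$$K_a(w)=\prod_{\ell>|a|^2}\operatorname{Kr}(Y_\ell,v_\ell).$$

By Lemma 4, $\prod_aK_a$ is a nonzero polynomial with integer coefficients. By Parseval's identity, we can fix $w$ with all $|w_\zeta|=1$ and $\prod_a|K_a(w)|\ge1$.

Take $V=zY$ with $|z|\le z_0$. For large $m$ we have $\|V\|_\infty\le1/4$. The mutually orthogonal spaces $\mathcal H_a=\overline{\operatorname{span}}\{e_\xi:\xi\in\Gamma_a\}$ are invariant under $T=e^{h(\Delta+zY)}$. Therefore

$$\|\Phi_m(zY)\|=\prod_a\operatorname{Vol}(T^{m+i}e_a:0\le i<m).$$

**A determinant on each coset.** On $\mathcal H_a$, let $\Pi_\ell(z)$ be the Riesz projection of $\Delta+zY$ for the circle of radius $1/2$ about $-\ell$. The spectrum of $\Delta$ consists of integers, so the resolvent has norm at most $4$ on this circle. Thus $\Pi_\ell$ is holomorphic near $|z|\le z_0$, and has norm at most $2$ on that disc.

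The map $J=\sum_\ell\Pi_\ell(0)\Pi_\ell(z)$ takes values in $\bigoplus_\ell\mathbb C^{\Sigma_\ell}=\mathbb C^{m_a}$ and has norm at most $2(R^2+1)$. Define

$$F_a(z)=\det\big[JT^me_a,\dots,JT^{m+m_a-1}e_a\big].$$

Each of the last $m_a-m$ vectors $T^{m+i}e_a$ has norm $e^{O(m)}$, so

$$\prod_a|F_a(z)|\le e^{O(m^2)}\,\|\Phi_m(zY)\|\qquad(|z|\le z_0).\tag{7}$$

**Its leading Taylor coefficient.** In this step $m$ is fixed and $z\to0$. The map $\Pi_\ell(0)$ identifies the range of $\Pi_\ell(z)$ with $\mathbb C^{\Sigma_\ell}$, and its inverse is the inclusion plus $O(z)$. We have

$$\Pi_\ell(0)(\Delta+zY)=-\ell\,\Pi_\ell(0)+z\,\Pi_\ell(0)Y.$$

Under this identification, $T$ therefore becomes

$$T_\ell=e^{-h\ell}\big(I+hzY_\ell+O(z^2)\big).$$

Put $x_\ell=\Pi_\ell(0)\Pi_\ell(z)e_a$. On the lowest shell $\{a\}$, this equals $1+O(z)$. On the other shells, expanding the resolvent gives

$$x_\ell=\frac{z\,v_\ell}{|a|^2-\ell}+O(z^2).$$

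We have the factorization

$$F_a=\pm\prod_\ell(\det T_\ell)^m\operatorname{Kr}(T_\ell,x_\ell)\ \prod_{\ell<\ell'}\ \prod_{\tau,\tau'}(\tau-\tau'),$$

where $\tau$ and $\tau'$ run over the eigenvalues of $T_\ell$ and $T_{\ell'}$, with multiplicity. For diagonal blocks this is Vandermonde's formula. The general case follows by blockwise similarity and continuity. For $\ell>|a|^2$, column operations give

$$\operatorname{Kr}(T_\ell,x_\ell)=(hze^{-h\ell})^{\binom{r_\ell}2}\Big(\frac z{|a|^2-\ell}\Big)^{r_\ell}\big(\operatorname{Kr}(Y_\ell,v_\ell)+O(z)\big).$$

Thus $F_a=b_az^{n_a}+O(z^{n_a+1})$, with $n_a\le m_a^2$.

A pair $i<j$ contributes to $|b_a|$ the factor $he^{-h\nu_i}$ if $\nu_i=\nu_j$, and $e^{-h\nu_i}-e^{-h\nu_j}$ otherwise. Both are at least $(1-e^{-h})e^{-h\nu_i}$. The denominators have product at most $R^{2m_a}$ in modulus. Hence

$$|b_a|\ge|K_a(w)|\exp\Big(-h\sum_{j\le m_a}(m+m_a-j)\nu_j-O(m^2)\Big).$$

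By Cauchy's estimate, some $z$ with $|z|=z_0$ satisfies $\prod_a|F_a(z)|\ge\prod_a|b_a|z_0^{n_a}$. Here $z_0^{n_a}\ge e^{-O(m^{2+1/d})}$. By (6) and (7), $V_m=zY$ has the required properties. ∎

**Lemma 4.** *Let $\Sigma\subset\mathbb Z^d$ be finite and nonempty. Let $Y=(w_{\xi-\xi'})_{\xi,\xi'\in\Sigma}$, where $w_0=0$ and the other $w_\zeta$ are independent indeterminates. Then $\operatorname{Kr}(Y,v)\ne0$ for every nonzero $v\in\mathbb Z[w]^\Sigma$.*

*Proof.* We may assume $r=|\Sigma|\ge2$. Order $\Sigma$ lexicographically as $\xi_1<\dots<\xi_r$. Substitute $w_\zeta=1$ for $\zeta>0$, $w_{\xi_1-\xi_r}=t$, and $w_\zeta=0$ otherwise.

The difference $\xi_1-\xi_r$ occurs only once. So the matrix has ones below the diagonal, $t$ in the top right corner, and zeros elsewhere. Its characteristic polynomial is $x^r-t(x+1)^{r-2}$. This is irreducible, being linear in $t$ with coprime coefficients.

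By Gauss's lemma, monic factors of the characteristic polynomial of $Y$ over $\mathbb Q(w)$ have coefficients in $\mathbb Q[w]$. A proper factorization would thus survive the substitution. Hence that polynomial is irreducible, and $Y$ has no proper nonzero invariant subspace over $\mathbb Q(w)$. Every nonzero vector is therefore cyclic. ∎

**Lemma 5 (Cartan).** *There is an absolute constant $C_0$ with the following property. Let $F$ be entire, with $|F|\le1$ on $|z|\le12$ and $|F(z_1)|\ge e^{-\Theta}$ for some $|z_1|\le1$. For $0<\eta\le1/2$, we have $|F|\ge\eta^{C_0\Theta}$ on $[-1,1]$ outside a set of measure at most $\eta$.*

*Proof.* We use the minimum modulus theorem (Levin, 1964, Chapter I, Theorem 11). It states the following for $g$ holomorphic on $|z|\le2eR$ with $g(0)=1$, and for $0<\epsilon<3e/2$. On $|z|\le R$, outside discs whose radii sum to at most $4\epsilon R$,

$$\log|g(z)|\ge-\Big(2+\log\frac{3e}{2\epsilon}\Big)\log\max_{|\zeta|\le2eR}|g(\zeta)|.$$

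Apply it to $g(z)=F(z_1+z)/F(z_1)$, with $R=2$ and $\epsilon=\eta/16$. ∎

### A.4 Proof of Theorem 1 for Grid Values

Let $\mathcal S$ be the grid, let $p=f^d$, and let $A$ be a set of representatives of $\mathbb Z^d/f\mathbb Z^d$. Let $\chi_a$ be the measure with mass $e_a(x)/p$ at each $x\in\mathcal S$. Its Fourier coefficients are $1$ on $\Gamma_a$ and $0$ elsewhere.

Put $\psi_a=T\chi_a$. The Dyson series for the kernel of $T$ is dominated by $e^{h\|V\|_\infty}$ times the heat kernel. So $\psi_a\in L^2$ is entire in $V$, and is bounded on bounded sets of potentials.

For real $V$, the discrete Fourier coefficients of frame $j\ge1$ are $\langle T^{j-1}u_0,\psi_a\rangle$. This is the setting of Lemma 1 with $X=\operatorname{span}(\psi_a)$ and with $n-1$ in place of $n$. The shift changes $W_{m,n}$ by a factor $1+o(1)$.

It remains to prove (4) with $\psi_a$ in place of $e_a$. That bound implies that the $\psi_a$ are independent. Orthonormalizing them then changes volumes by $e^{O(m)}$, and errors and predictor norms by constant factors.

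The upper bound on $\|\Phi_m\|$ changes only by a factor $e^{O(m)}$. In Lemma 3 we still have $\psi_a\in\mathcal H_a$. Now $x_\ell=e^{-h\ell}\mathbf 1+O(z)$ on every shell, where $\mathbf 1$ is the all-ones vector. Take $K_a=\prod_\ell\operatorname{Kr}(Y_\ell,\mathbf 1)$ over all shells, which is nonzero by Lemma 4.

The factors $(z/(|a|^2-\ell))^{r_\ell}$ are then replaced by $e^{-h\ell r_\ell}$. Their product is $e^{-O(m^{1+2/d})}$, which is within the error term $e^{-O(m^{2+1/d})}$. So Lemma 3 holds, and Section A.1 applies without further change. ∎

## B Comparison with Markovian Models

*Proof of Theorem 2.* The zero predictor gives $E_{1,n}\le e^{nh\|V\|_\infty}$.

Suppose that $TX\subset X$. Then $X$ is spanned by eigenvectors of $T$, hence of $\mathcal L$, and so $VX\subset X$. Multiplication by $V$ then has an eigenvector in $X$. A nonzero trigonometric polynomial is nonzero almost everywhere, so $V$ is constant, which is excluded.

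We may therefore choose a unit vector $\psi\in X$ with $T\psi\notin X$. For large $\lambda$, the spectral projection of $-\mathcal L$ onto $(-\infty,\lambda]$ is injective on the finite-dimensional space $X+\mathbb CT\psi$. Hence there is a $c>0$ with

$$\|T^{n-1}(T\psi-x)\|\ge c\,e^{-(n-1)h\lambda}\qquad\text{for all }x\in X,\ n\ge1.$$

Proposition 1 gives $E_{1,n}\ge e^{-Cn}$.

For memory we use the classical annihilating recursion. Let $\tau_j=e^{-h\lambda_j}$ and $Q(z)=\prod_{j\le n}(z-\tau_j)$. Then $\mathcal P_kQ(T)u_0$ equals $y_n$ minus a linear combination of earlier frames. Thus

$$E_{n,n}\le\sup_{l>n}|Q(\tau_l)|\le\tau_1\cdots\tau_n=\exp\Big(-(1+o(1))\frac d{d+2}\,h\,\omega_d^{-2/d}\,n^{1+2/d}\Big).$$

This proves the inequality, with the ratio read as $+\infty$ if $E_{n,n}=0$. The last assertion follows from (2) with $m=n$. ∎

## C Proofs for the Cosine Potential

*Proof of Theorem 3.* Let $b_1,b_2,\dots$ be the normalized cosine or sine basis of the chosen parity. In this basis $H=-\mathcal L$ is tridiagonal. Its diagonal entries are $(l-1)^2$ or $l^2$, respectively, and its off-diagonal entries are $-B$ or $-\sqrt2B$. Hence the observed space is

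$$X=\operatorname{span}(b_1,Hb_1,\dots,H^{q-1}b_1).$$

An eigenvector is determined by its first coordinate, so the eigenvalues are simple. Each $\lambda_j$ is within $2|B|$ of the $j$-th diagonal entry. Their gaps are therefore bounded below.

Let $\phi_j$ be the unit eigenvectors, and put $c_j=\langle b_1,\phi_j\rangle$. Since $\|\phi_j'\|^2\le\lambda_j+2|B|=O(j^2)$, at least half of the squared norm of $\phi_j$ lies in coordinates $l\le Cj$. On these coordinates, the three-term recurrence gives $|\langle b_l,\phi_j\rangle|\le(C'j^2)^l|c_j|$. Consequently

$$|c_j|\ge e^{-O(j\log 2j)}.\tag{8}$$

The $j$-th spectral coordinate of $H^aT^ib_1$ is $c_j\lambda_j^ae^{-ih\lambda_j}$. Put $N=mq$.

For part 1, let $K=\sum_{0\le i<m}T^iX$. By (8) and Lemma 6, $K$ projects isomorphically onto $\operatorname{span}(\phi_1,\dots,\phi_N)$. So each $\psi\in X$ has an $x\in K$, depending linearly on $\psi$, such that $T^m\psi-x$ is orthogonal to these eigenvectors. Applying $T^{n-m}$ gives $E_{m,n}=O(e^{-nh\lambda_{N+1}})$.

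Now append $T^mb_1$ to the spanning vectors of $K$. Lemma 6 shows that the projections of these $N+1$ vectors onto $\operatorname{span}(\phi_1,\dots,\phi_{N+1})$ are independent. Hence

$$\|T^{n-m}(T^mb_1-x)\|\ge c\,e^{-nh\lambda_{N+1}}\qquad\text{for all }x\in K,$$

with $c>0$ independent of $n$. This is the matching lower bound.

For part 2, we change the basis of $X$ to $(H^ab_1)_{a<q}$, which changes $D_m(m)$ by a factor $e^{O(m)}$. Projecting onto the first $N$ eigenvectors gives

$$D_m(m)\ge e^{-O(m)}\prod_{j\le N}|c_j|\cdot\Big|\det\big[\lambda_j^ae^{-(m+i)h\lambda_j}\big]_{(i,a),\,j}\Big|,$$

where $0\le i<m$ and $0\le a<q$. By (8) and Lemma 6, $\delta_m(m)=O(m^2\log m)$. Lemma 1 applies with $\alpha=2$, $\kappa=1$ and $p=q$. ∎

**Lemma 6.** *Let $\lambda_1<\dots<\lambda_N$ and $t_1\ge\dots\ge t_N$ be real. Form the $N\times N$ matrix $\mathsf M$ with rows $(\lambda_j^ae^{-t\lambda_j})_{j\le N}$, where $t$ runs over the distinct $t_l$ and $0\le a<\#\{l:t_l=t\}$. Then $\det\mathsf M\ne0$.*

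*Suppose also that $|\lambda_j|=O(N^2)$, that $|t_j|=O(N)$, and that distinct values in each list differ by at least a fixed constant. Then*

$$|\det\mathsf M|\ge\exp\Big(-\sum_jt_j\lambda_j-O(N^2\log 2N)\Big).$$

*Proof.* Let $\mathbf t$ and $\boldsymbol\lambda$ be the corresponding diagonal matrices, and let $dU$ be Haar probability measure. For distinct $t_j$, the formula of Harish-Chandra (1957) and Itzykson and Zuber (1980) states that

$$\big|\det[e^{-t_i\lambda_j}]\big|=\frac{\prod_{i<j}|t_i-t_j|\,|\lambda_i-\lambda_j|}{\prod_{j<N}j!}\int_{U(N)}e^{-\operatorname{tr}(\mathbf tU\boldsymbol\lambda U^*)}\,dU.$$

Divide by the differences $|t_i-t_j|$ that are to vanish, and pass to the limit. The left side becomes $|\det\mathsf M|$ divided by the product of $a!$ over the rows. The right side stays positive, which proves the first claim.

Under the additional hypotheses, the remaining prefactor is at least $e^{-O(N^2\log2N)}$. On the set $\|U-I\|\le N^{-2}$, the trace equals $\sum_jt_j\lambda_j+O(N^2)$. The group $U(N)$ lies in the operator-norm unit ball of a real space of dimension $2N^2$. It is therefore covered by at most $(3N^2)^{2N^2}$ translates of this set. So the set has measure at least $e^{-O(N^2\log2N)}$, and the bound follows. ∎

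*Proof of Proposition 2.* The equation for $u_2$ is the exact Mori–Zwanzig equation for the datum $\mathcal P_ku_0$, whose unresolved part is zero. It is a finite-dimensional Volterra equation with continuous kernel, so its solution is unique. Thus

$$u_1=e^{t\mathcal P_k\mathcal L\mathcal P_k}\mathcal P_ku_0,\qquad u_2=\mathcal P_ke^{t\mathcal L}\mathcal P_ku_0.$$

Let $\beta$ be the top eigenvalue of $\mathcal L$, and let $\beta_K$ be that of its compression to the frequencies $|\xi|\le K$. In the Fourier basis, these operators are tridiagonal with off-diagonal entries $B>0$.

Taking absolute values of the coordinates cannot decrease the Rayleigh quotient. By the recurrence, a nonnegative eigenvector has no zero coordinate. So each top eigenvalue is simple and has a strictly positive eigenvector. In particular $\beta_k<\beta$, since otherwise $\mathcal L$ would have a finitely supported top eigenvector.

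The datum has positive overlap with both top eigenvectors, and neither is annihilated by $\mathcal P_k$. Hence $\|u_1\|\sim c_1e^{\beta_kt}$ and $\|u_2\|\sim c_2e^{\beta t}$, with $c_1,c_2>0$. Both asymptotic formulas follow, with $\gamma=\beta-\beta_k$.

Finally, the path on $2K+1$ vertices has top adjacency eigenvalue $2\cos\frac\pi{2K+2}$. Therefore

$$2B\cos\frac\pi{2K+2}-K^2\le\beta_K\le2B\cos\frac\pi{2K+2}.$$

Taking $K=\lfloor B^{1/4}\rfloor$ gives $\beta\ge\beta_K\ge2B-(1+\pi^2/4)\sqrt B\ge2B-4\sqrt B$. Also $\beta\le\|V\|_\infty=2B$. Taking $K=k$ then gives the bound on $\gamma$. ∎
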